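# MOST EQUILIBRIA CAN BE RESOLVED: POLYNOMIAL REGULARITY AND LEARNABILITY IN SMOOTHED FINITE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact Nash equilibrium can vanish under a payoff change too small to detect from data. We determine how widespread this obstruction is. Take any bounded finite game, with any number of players, and perturb each of its $D$ payoffs by independent Gaussian noise of standard deviation $\rho$. We prove that, with probability $1-\varepsilon$, all but an $\varepsilon$-fraction of the equilibria have condition number $\mathrm{poly}(D,1/\rho,1/\varepsilon)$. This is a polynomial form of Harsanyi's generic regularity theorem, and it holds even when there are exponentially many equilibria. Consequently, polynomially many noisy payoff queries place honest confidence balls around all but an $\varepsilon$-fraction of the exact equilibria. The exceptional fraction cannot be removed: recovering the complete equilibrium set of a smoothed game to constant Hausdorff accuracy can require exponentially many adaptive queries.

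## 1 INTRODUCTION

Estimating payoffs is enough to find a profile with small exploitability. Locating exact equilibria is harder. Anonymous (2026) shows that, near a bifurcation of a $2\times2$ zero-sum game, the exact equilibrium set can be neither estimated uniformly nor covered by shrinking honest confidence collections. That theory is local, zero-sum and fixed-dimensional. It raises a global question: how much of the equilibrium set of a large, general game lies too close to a bifurcation to be learned?

With three players, equilibria can be lost without any change of support. Let each player have two actions, let $z_p$ be the probability of player $p$'s first action, and let the payoff advantages of the first actions be

$$F_1=z_2-z_3,\qquad F_2=z_3-z_1,\qquad F_3=(z_1-\tfrac12)(z_2-\tfrac12)-s. \tag{1.1}$$

For small $s>0$ there are two completely mixed equilibria, $z_1=z_2=z_3=\frac12\pm\sqrt s$. They merge in a *fold* at $s=0$ and then disappear. In larger three-player games, a profile can have doubly exponentially small exploitability and still be far from every equilibrium (Etessami & Yannakakis, 2010).

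Harsanyi (1973) proved that almost every game has only regular equilibria. Statistical inference needs this at an inverse-polynomial scale. We work in the smoothed model of Spielman & Teng (2004). Theorem 1 shows that most equilibria of a smoothed game are polynomially regular, and Theorem 2 learns them. Theorem 3 shows that learning all of them costs exponentially more.

**Relation to prior theory.** The closest polynomial bound is due to Anagnostides & Sandholm (2024). It concerns smoothed two-player zero-sum games, where the equations are linear and the equilibrium is unique. For nonlinear equations, known smoothed bounds control all real solutions at once and are exponential in the number of variables. This is the case for polynomial systems (Bürgisser et al., 2008; Cucker et al., 2009) and for homotopy paths of fixed-point problems (Attias et al., 2026). Polynomial bounds are known for an average complex root (Bürgisser & Cucker, 2011), where the number of roots is almost surely constant. The number of Nash equilibria is not constant, and its expectation can be dominated by rare games. Balcan & Braverman (2017) study perturbation stability as an assumption. To our knowledge, no polynomial bound was known for general games with three or more players, even for one equilibrium.

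Table 1: Closest results.

| Work | Setting | Conclusion |
|---|---|---|
| Harsanyi | All finite games | Generic regularity, no rate |
| Anonymous | Zero-sum, local | Resolution limits at a bifurcation |
| Anagnostides–Sandholm | Smoothed zero-sum | Polynomial conditioning |
| Attias et al. | Smoothed fixed points | Exponential conditioning bound |
| This paper | All smoothed finite games | Polynomial for most equilibria, exponential for all |

**Scope.** The bounds are polynomial in the size of the normal form, with absolute exponents that we have not optimized. Every payoff is perturbed, so structure such as the zero-sum property is not preserved. We claim no efficient algorithm, since equilibrium computation remains hard under smoothing (Chen et al., 2009; Boodaghians et al., 2020).

## 2 EXPERIMENT AND QUANTITATIVE REGULARITY

There are $N\ge2$ players with disjoint action sets $\mathcal A_p$, each of size at least two. Let $\mathcal A$ be their union, let $n=|\mathcal A|$, and let $p(i)$ be the owner of action $i$. A game is a vector $A\in\mathbb R^D$, where $D=N\prod_p|\mathcal A_p|\ge n$. Write $U_i(x)$ for the payoff of action $i$ against the mixed profile $x$, and $\mathcal E_0(A)$ for the set of exact Nash equilibria. Profiles carry the $\ell_1$ distance, and $d_{\rm H}$ is the associated Hausdorff distance.

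A *$\rho$-smoothed game* is

$$A=\bar A+\rho G,\qquad \|\bar A\|_\infty\le1,\quad 0<\rho\le1,\quad G\sim\mathcal N(0,I_D).$$

A query selects one entry of $A$ and returns it with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

Let $x$ have support $S\subseteq\mathcal A$. Choose one *base* action in $S$ for each player, and let $b(i)$ be the base of $p(i)$. The remaining actions of $S$ form a set $I$, and $z=(x_i)_{i\in I}$ are coordinates on the face with support $S$. Put

$$F_i(z)=U_i(x)-U_{b(i)}(x)\quad(i\in I),\qquad J=\Big(\frac{\partial F_i}{\partial z_l}\Big)_{i,l\in I}.$$

The *gap* of an action $i\notin S$ is $U_{b(i)}(x)-U_i(x)$.

**Definition 2.1.** For $0<\gamma\le1$, an equilibrium is *$\gamma$-regular* if its positive probabilities and its gaps are all at least $\gamma$ and, for some choice of bases, $J$ is invertible with $\|J^{-1}\|_\infty\le1/\gamma$. Here $\|\cdot\|_\infty$ is the entrywise maximum. The equilibrium is *regular* if this holds for some $\gamma>0$.

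Invertibility of $J$ does not depend on the bases. When $I$ is empty, the conditions on $J$ are vacuous.

## 3 POLYNOMIAL REGULARITY

**Theorem 1 (Quantitative Harsanyi theorem).** *There is an absolute constant $C$ with the following property. Let $A$ be a $\rho$-smoothed game and let $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, the set $\mathcal E_0(A)$ is finite and at least a $(1-\varepsilon)$-fraction of its elements are $(\varepsilon\rho/D)^C$-regular.*

*Proof architecture.* We add a bonus $g_i$ to each action and pool the equilibria of the games $A+g$ over a small box of bonuses. The proof then has four steps.

First, monotonicity shows that most pooled equilibria have no tiny probability or gap (Appendix B).

Second, on a slice $x_j=s$ we can resample column $j$ of the Jacobian without changing any equilibrium in the slice. Ill-conditioning therefore dominates only a few slices. An ill-conditioned equilibrium, however, moves quickly when a bonus changes, so it crosses many slices (Appendices C and D).

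Third, we combine this comparison with multilinearity. For most pooled equilibria, the curve obtained by dropping any one equation extends far beyond the box (Appendix E).

Finally, folds on such long curves are rare. The number of equilibria is thus nearly constant over the box, and what holds for most pooled equilibria holds for most equilibria of a single game (Appendix F).

## 4 HONEST INFERENCE FOR MOST EQUILIBRIA

Given $T\ge D$ queries and a level $\alpha$, query each entry $\lfloor T/D\rfloor$ times. Let $\widehat A$ be the game of sample means, and set

$$\eta=\sigma\sqrt{2\log(2D/\alpha)/\lfloor T/D\rfloor}.$$

For each regular equilibrium $\hat x$ of $\widehat A$, let $\gamma(\hat x)$ be the largest $\gamma$ for which it is $\gamma$-regular. Report the closed ball of radius $8n^2\eta/\gamma(\hat x)$ around $\hat x$ whenever

$$\gamma(\hat x)^2\ge2^{10}n^5\max(1,\|\widehat A\|_\infty)\,\eta .$$

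The procedure uses neither $\bar A$ nor $\rho$.

**Theorem 2 (Honest recovery with polynomially many queries).**

*(a) For every game $A$, with probability at least $1-\alpha$, the reported balls are disjoint and each contains exactly one equilibrium of $A$.*

*(b) Let $A$ be $\rho$-smoothed, $0<\varepsilon\le1/2$, $\alpha=\varepsilon/4$, and $K=(D/(\varepsilon\rho))^{C'}$ for a suitable absolute constant $C'$. Suppose $T\ge(1+\sigma^2)K^2$. With probability at least $1-\varepsilon$, the conclusion of (a) holds, and the reported balls of radius at most $K\sigma/\sqrt T$ number at least*

$$(1-\varepsilon)\max\{|\mathcal E_0(A)|,\ |\mathcal E_0(\widehat A)|\}.$$

Thus nearly all true equilibria are matched one-to-one with nearby empirical equilibria. In particular, polynomially many queries estimate the number of equilibria to small relative error. They also estimate the uniform distribution on equilibria in Wasserstein distance. Appendix G gives the proof.

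## 5 THE EXPONENTIAL COST OF COMPLETENESS

**Theorem 3 (Complete recovery).**

*(a) For a $\rho$-smoothed game, $(1+\sigma^2)\big((2N)^nD/(\varepsilon\rho)\big)^{O(1)}$ queries give $d_{\rm H}(\mathcal E_0(\widehat A),\mathcal E_0(A))\le\varepsilon$ with probability at least $1-\varepsilon$.*

*(b) There is an absolute $c>0$ such that, for every sufficiently large even $\ell$, some two-player base game with at most $2\ell$ actions per player has the following property. If $\rho\le\ell^{-12}$ and $T\le(\sigma/\rho)^2\,2^{2\ell/3}$, then every randomized adaptive $T$-query estimator $\widehat C$ satisfies*

$$\mathbb P\big(d_{\rm H}(\widehat C,\mathcal E_0(A))\ge1/24\big)\ge c .$$

*This holds even if the estimator knows $\bar A$ and $\rho$.*

*Proof sketch.* For (b), we construct exponentially many well-separated candidate equilibria and one extra action that is nearly a best reply at all of them. With constant probability, its gap at some candidate is positive but exponentially small. An undetectable bonus then removes that equilibrium. Appendix H gives the details.

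## 6 CONCLUSION

Statistically invisible bifurcations survive smoothing in general-sum games, but they affect only a small fraction of the equilibria. For any number of players, nearly all exact equilibria can be located and certified from polynomially many observations. The optimal exponents, and analogues for succinctly represented games, remain open.

## APPENDIX ROADMAP

Appendices A–F prove Theorem 1 in order of dependence. Appendices G and H prove Theorems 2 and 3. We use Nash's and Sard's theorems, the area formula, Pinsker's inequality, Jensen's formula, and three further classical facts.

- **Bézout.** A system of $k$ polynomials of degree at most $N$ in $k$ variables has at most $N^k$ nonsingular zeros.
- **Markov.** On an interval of length $\ell$, a polynomial $P$ of degree at most $d$ satisfies $\max|P'|\le2d^2\max|P|/\ell$.
- **Auerbach.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

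## A NOTATION AND THE POOLED MEASURE

Set

$$\theta=(\varepsilon\rho/D)^{C_0},\qquad L=(D/\rho)\log(1/\theta).$$

Write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$ that does not depend on $C_0$. Only finitely many such constants occur. We take $C_0$ so large that each factor $L^C$ is at most $\theta^{-1/2}$, and $\theta^{1/2}\le\varepsilon^2$.

For $g\in\mathbb R^{\mathcal A}$, let $A+g$ be the game in which playing $i$ earns its owner an extra $g_i$. In Appendices A–F, the function $F$ is formed from $A$. The equilibrium equations of $A+g$ are then

$$F_i(z)=g_{b(i)}-g_i\qquad(i\in I). \tag{A.1}$$

Fix $A$. By Sard's theorem, for almost every $g$ all solutions of (A.1), on all supports, are nonsingular. By Bézout's bound there are at most $N^n$ per support. For almost every choice of the off-support bonuses, none of their gaps vanishes. Hence, for almost every $g$, all equilibria of $A+g$ are regular and

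$$1\le\nu_A(g):=|\mathcal E_0(A+g)|\le\nu_{\max}:=(2N)^n. \tag{A.2}$$

By Fubini's theorem, the same holds almost surely for a smoothed game. Note that $\log(1+\nu_{\max})\lesssim1$.

Lemma B.1 will fix a number $\delta\in[\theta^{224}/2,\theta^{224}]$. Define the *pooled measure* on pairs $(g,x)$ by

$$m_A(E)=(2\delta)^{-n}\int_{[-\delta,\delta]^n}\#\{x\in\mathcal E_0(A+g):(g,x)\in E\}\,dg .$$

Its total mass $Z_A$ lies in $[1,\nu_{\max}]$. A set $E$, which may depend on $A$, is *negligible* if

$$\mathbb E\,[m_A(E)/Z_A]\lesssim\theta .$$

A union of $\lesssim1$ sets that are negligible with a common constant is negligible.

Fix a linear order on $\mathcal A$, and take each player's first supported action as its base. By the area formula, the part of $m_A$ with support $S$ is

$$(2\delta)^{-n}\,|\det J(z)|\;dz\;dg_{\mathcal A\setminus I}\quad\text{on }\Omega_S. \tag{A.3}$$

Here $g_I$ is determined by (A.1). The set $\Omega_S$ is defined by requiring that $g\in[-\delta,\delta]^n$, that $x$ have support $S$, and that its gaps in $A+g$ be positive.

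## B MARGINS

Call $(g,x)$ *interior* if $\|A\|_\infty\le L$ and:

1. all positive probabilities and all gaps are at least $\theta$;
2. $\|g\|_\infty\le(1-\theta)\delta$;
3. $|\det J|\ge\delta^{n+1}$.

**Lemma B.1.** *For a suitable deterministic $\delta$, the non-interior points are negligible.*

*Proof.* The event $\|A\|_\infty>L$ has probability at most $\theta$.

For condition 1 we use a monotonicity argument, in the spirit of the gap lemmas of Beier & Vöcking (2006). Suppose that a function $\Phi$ and a transformation $\Psi$ of games satisfy $0\le\Phi(\Psi A)\le\Phi(A)\le Z_A$. Suppose also that the laws of $A$ and $\Psi A$ are at total variation distance $\lesssim\theta$. Since $2Z_A\ge1+\Phi(A)$,

$$\mathbb E\,\frac{\Phi(A)-\Phi(\Psi A)}{Z_A}\le2\,\mathbb E\big[\log(1+\Phi(A))-\log(1+\Phi(\Psi A))\big]\lesssim\theta. \tag{B.1}$$

For the gap of $i$, take $\Phi(A)=m_A\{x_i=0\}$ and $\Psi A=A+\theta e_i$. Then $\Phi(\Psi A)$ is the $m_A$-mass on which the gap of $i$ exceeds $\theta$.

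For the probability of $j$, take $\Phi(A)=m_A\{x_j>0\}$. Let $h$ replace $x_{p(j)}$ by $(1-\theta)x_{p(j)}+\theta e_j$. In $\Psi A$, player $p(j)$ keeps its payoffs, and every other player receives at $x$ its $A$-payoff at $h(x)$. Then $h$ maps the equilibria of $\Psi A+g$ with $x_j>0$ bijectively onto those of $A+g$ with $x_j>\theta$. So $\Phi(\Psi A)=m_A\{x_j>\theta\}$.

The first transformation is a translation of length $\lesssim\theta$. The second is linear and within operator norm $\lesssim\theta$ of the identity. The Gaussian relative entropy formula and Pinsker's inequality give the required total variation bound in both cases. Thus (B.1) handles condition 1 for every $\delta$.

For condition 2, let $f(\delta)=\mathbb E\log\int_{[-\delta,\delta]^n}\nu_A$. This function is increasing, and by (A.2) it increases by $\lesssim1$ over $[\theta^{224}/2,\theta^{224}]$. That interval contains at least $1/(4\theta)$ consecutive steps of ratio $1-\theta$. Choose $\delta$ with $f(\delta)-f((1-\theta)\delta)\lesssim\theta$. The inequality $1-u\le\log(1/u)$ then bounds the expected fraction of mass outside the smaller box.

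By (A.3), the mass violating condition 3 is at most $2^n(2\delta)^{-n}\delta^{n+1}=\delta$. □

At an interior point write $X=J^{-1}$. Since $\|J\|_\infty\le4L$, Cramer's rule gives the crude bound

$$\log(2+\|X\|_\infty)\lesssim1. \tag{B.2}$$

## C THE CURVE OBTAINED BY DROPPING ONE EQUATION

Fix an interior point and $k\in I$. Let $v=Xe_k$, and define

$$V_p=\max\Big(1,\max_{l\in I\cap\mathcal A_p}|v_l|\Big),\qquad V=\max_pV_p,\qquad \|y\|_*=\max_{l\in I}\frac{|y_l|}{V_{p(l)}} .$$

For $i\in I$, let $\lambda_i$ be the largest product $V_qV_{q'}$ over two distinct players other than $p(i)$. If $N=2$, put $\lambda_i=0$. Set

$$\kappa_i=\min_{c\in\mathbb R}\|Xe_i-cv\|_*,\qquad Q=\max_i\kappa_i\lambda_i,\qquad r=\frac{\theta^2}{Q+V},\qquad\tau=\min(\delta,r).$$

All these quantities depend on $k$. By (B.2), $\log(1/r)\lesssim1$.

Call $j\in I$ *leading* if $|v_j|=V_{p(j)}$ or $|v_j|=\|v\|_\infty$. Since $Jv=e_k$, we have $\|v\|_\infty\ge1/(4Ln)$. Every leading $j$ therefore satisfies $V_{p(j)}\lesssim|v_j|$.

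**Lemma C.1.** *There are an integer $d\lesssim1$, the same for all interior points, and an analytic curve $z(t)$, $|t|\le r/4$, with $z(0)=z$, such that the following hold for $\varphi(t)=F_k(z(t))-F_k(z)$.*

*(a) The profile $x(t)$ is an equilibrium of $A+g-\varphi(t)e_k$ with support $S$ and positive gaps. The gradients of the $F_i$, $i\ne k$, are independent along the curve.*

*(b) For every leading $j$, the derivative $z_j'(t)$ never vanishes.*

*(c) The derivative $\varphi'$ has at most $d$ zeros, and $|\varphi|$ reaches $\theta r$ on each side of $t=0$.*

*Proof.* Let $R(y)=F(z+y)-F(z)-Jy$ for complex $y$. If $\|y\|_*\le2r$, then $\|y\|_\infty\le2\theta^2\le1/n$. The product of the players' $\ell_1$ norms at $z+y$ is then at most $e^2$. Hence $|F_i|\le15L$ there, and all second derivatives are $\lesssim1$.

By multilinearity, $\partial_l\partial_{l'}F_i$ vanishes unless $i,l,l'$ have three distinct owners. Therefore

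$$|\nabla R_i(y)\cdot w|\lesssim\lambda_i\|y\|_*\|w\|_* .$$

Let $Y_i=Xe_i-c_iv$ attain $\kappa_i$, so that $JY_i=e_i-c_ie_k$. The map $\mathcal R(y)=\sum_{i\ne k}Y_iR_i(y)$ vanishes at $0$. On the ball $\|y\|_*\le2r$, its derivative has norm $\lesssim rQ\le\theta^2$.

Since $\|v\|_*\le1$, the equation $y=tv-\mathcal R(y)$ has a unique solution $y(t)$ in this ball for each complex $|t|\le r$. As a uniform limit of polynomial iterates, it is holomorphic, and it is real for real $t$. Differentiation gives $y'(0)=v$ and $\|y'(t)-v\|_*\lesssim\theta^2$. With $z(t)=z+y(t)$, this proves (b).

Applying $J$ to the equation shows that $F_i(z(t))=F_i(z)$ for $i\ne k$. Probabilities and gaps change by $\lesssim\theta^2$, so they stay positive. By the identity $\det(\mathrm{Id}+BC)=\det(\mathrm{Id}+CB)$, the matrix $(\nabla F_i\cdot Y_{i'})_{i,i'\ne k}$ has determinant $\det(\mathrm{Id}+\mathcal R'(y))\ne0$. This proves (a).

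For (c), we have $\varphi(0)=0$, $\varphi'(0)=1$, and $|\varphi|\le30L$ on $|t|\le r$. Choose $d\lesssim1$ such that $2^d\ge2^{10}\cdot30L/r$ at all interior points. Cauchy's estimate gives $|\varphi'|\le60L/r$ on $|t|\le r/2$. Jensen's formula then allows at most $\log_2(60L/r)\le d$ zeros in $|t|\le r/4$.

On $|t|\le r/4$, the Taylor polynomial of degree $d$ differs from $\varphi$ by at most $30L\cdot4^{-d}\le r/(16d^2)$. By Markov's polynomial inequality, its modulus reaches $r/(8d^2)$ on each of $[0,r/4]$ and $[-r/4,0]$. So $|\varphi|$ reaches $r/(16d^2)\ge\theta r$ on each. □

For an action $j$ and $s\in(0,1)$, define the *slice measure* $m_A^{j,s}$ by summing

$$(2\delta)^{-n}|\det J|\;dz_{I\setminus j}\,dg_{\mathcal A\setminus I}\quad\text{on }\Omega_S\cap\{z_j=s\}$$

over all supports with $j\in I$. The restriction of $m_A$ to $\{j\in I\}$ equals $\int_0^1m_A^{j,s}ds$.

Define the *mobility* $\mu_{jk}=\theta|v_j|\tau$ at interior points where $j,k\in I$ and $j$ is leading for $k$. Set $\mu_{jk}=0$ elsewhere.

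**Lemma C.2.** *For all $j,k,s$, we have $\int\mu_{jk}\,dm_A^{j,s}\le Z_A$.*

*Proof.* On the slice, the map $z_{I\setminus j}\mapsto g_{I\setminus k}$ has absolute Jacobian $|v_j\det J|$, by Cramer's rule. The area formula gives

$$\int\mu_{jk}\,dm_A^{j,s}=(2\delta)^{-n}\int\Big(\sum\theta\tau\Big)\,dg_{\mathcal A\setminus k}.$$

The sum runs over the points of the slice with $\mu_{jk}>0$ and the given $g_{\mathcal A\setminus k}$.

Consider the curve of Lemma C.1 through each of these points. By part (c) and interior condition 2, the bonus of $k$ along the curve covers a subinterval of $[-\delta,\delta]$ of length $\theta\tau$.

These curves are pairwise disjoint. This is clear for different supports. On a common support, parts (a) and (b) show that each curve is a graph over an interval of $z_j$-values containing $s$. Near each of its points, it is the unique solution of the equations (A.1) with $i\ne k$. Two such graphs that meet must therefore agree on their common interval, and in particular at $s$.

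The sum is thus at most $\int_{-\delta}^\delta\nu_A(g)\,dg_k$. Integrating proves the claim. □

## D RESAMPLING ONE JACOBIAN COLUMN

A *test for column $j$* is a measurable function $P(S,J)\in[0,1]$ with the following property. Start from any fixed matrix, and add independent Gaussians of standard deviation at least $\rho/\sqrt D$ to the entries $J_{ij}$ with $p(i)\ne p(j)$. Then

$$\mathbb P(P\le u)\lesssim u\,(1+\log(1/u))\qquad(0<u\le1).$$

**Lemma D.1.** *For every test $P$ for column $j$ and every $k$, the set $\{P<\theta^2\mu_{jk}\}$ is negligible.*

*Proof.* Nonzero mobilities satisfy $|\log\mu_{jk}|\lesssim1$. By dyadic decomposition, it suffices to treat

$$E=\{P\le2\theta^2\mu,\ \mu_{jk}\ge\mu\}$$

for a fixed number $\mu$ with $|\log\mu|\lesssim1$. Let $\beta(s)$ be the fraction of the mass of $m_A^{j,s}$ on which $P\le2\theta^2\mu$, with $\beta(s)=0$ if the slice has no mass. We claim that

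$$\mathbb E\,\beta(s)\lesssim\theta^2\mu. \tag{D.1}$$

Fix $s$. For each action $i$ with $p(i)\ne p(j)$, let $B_i$ be the game that pays $p(i)$ the amount

$$\mathbf 1\{i\text{ is played}\}\,\big(\mathbf 1\{j\text{ is played}\}-s\big)$$

and pays the other players nothing. The $B_i$ are orthogonal, with Euclidean norms in $(0,\sqrt D]$. Hence $A=A^\circ+\sum_it_iB_i$, where the $t_i$ are independent Gaussians of standard deviation at least $\rho/\sqrt D$, independent of $A^\circ$. Condition on $A^\circ$.

The term $t_iB_i$ adds $t_i(x_j-s)$ to $U_i$. This vanishes on the slice, so the sets $\Omega_S\cap\{z_j=s\}$ do not depend on $t$. The Jacobian changes only in column $j$, where $t_i-t_{b(i)}$ is added to $J_{ij}$ for $p(i)\ne p(j)$. At each fixed point of the slice, condition also on the base variables $t_{b(i)}$. The test property gives $\mathbb P_t(P\le2\theta^2\mu)\lesssim\theta^2\mu$.

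It remains to handle the weight $|\det J|$, which does depend on $t$. We use the Auerbach-basis bound familiar from sensitivity sampling (Langberg & Schulman, 2010). Since $\det J$ is affine in $t$, it lies in a fixed subspace of $L^1$ of the slice, of dimension at most $n+1$. Let $f$ be the sum of the absolute values of an Auerbach basis of that subspace. Then $\int f\le n+1$, and $|\det J|\le f\,\|\det J\|_{L^1}$ almost everywhere, for every $t$. Hence

$$\beta(s)\le\int f\,\mathbf 1\{P\le2\theta^2\mu\},$$

and Fubini's theorem gives (D.1).

Slices with $\beta(s)\le\theta$ contribute at most $\theta Z_A$ to $m_A(E)$. On every other slice, Lemma C.2 gives $m_A^{j,s}(E)\le Z_A/\mu$. Therefore

$$\mathbb E\,\frac{m_A(E)}{Z_A}\le\theta+\frac1\mu\int_0^1\mathbb P(\beta(s)>\theta)\,ds\lesssim\theta.\qquad\square$$

**Lemma D.2.** *Outside a negligible set, the point is interior and the following hold for every $k\in I$, every leading $j$, and every $i\in I$ with $p(i)\ne p(j)$:*

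$$|X_{ji}|\le\frac{\theta^{-3}}{|v_j|\tau}, \tag{D.2}$$

$$\kappa_i\le\frac{\theta^{-3}}{|v_j|^2\tau}, \tag{D.3}$$

$$\kappa_i\le\frac{\theta^{-3}}{|v_j|^3\tau}\qquad\text{if also }p(k)\ne p(j). \tag{D.4}$$

*Proof.* Consider

$$P_1=\min\Big(1,\frac1{|X_{ji}|}\Big),\qquad P_2=\min\Big(1,\frac{|v_l|}{|v_jX_{li}-v_lX_{ji}|}\Big),\qquad P_3=P_2\min\Big(1,\frac1{|v_j|}\Big).$$

For $P_2$ and $P_3$ we require $i\ne k$, $l\ne j$ and $v_j\ne0$. For $P_3$ we also require $p(k)\ne p(j)$. Set a statistic to $1$ whenever it is undefined. We check that each is a test for column $j$.

Let $c$ be column $j$ of $J$, and let $H$ be $J$ without row $k$ and column $j$. Resampling leaves $H$ fixed. If $H$ is singular, then $v_j=0$ whenever $J$ is invertible. Otherwise put $h=-H^{-1}c_{I\setminus k}$. Block inversion gives

$$\frac{v_l}{v_j}=h_l,\qquad\frac1{v_j}=c_k+\sum_{l\ne j}J_{kl}h_l,\qquad(H^{-1})_{li}=X_{li}-\frac{v_lX_{ji}}{v_j}.$$

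The ratio in $P_2$ is therefore $|h_l|/|(H^{-1})_{li}|$. This has the form $|c_i-a|$, where $a$ depends on neither $c_i$ nor $c_k$. Hence $\mathbb P(P_2\le u)\lesssim u$.

Similarly, $1/|v_j|=|c_k-a'|$, where $a'$ does not depend on $c_k$. Taking $k=i$ shows that $P_1$ is a test. Conditioning on all entries except $c_k$ gives

$$\mathbb P(P_3\le u)\lesssim\mathbb E\min(1,u/P_2)\lesssim u\,(1+\log(1/u)).$$

Apply Lemma D.1 to all choices of indices. Outside a negligible set, each statistic is at least $\theta^3|v_j|\tau$. For $P_1$ this is (D.2). For $P_2$ it gives

$$\Big|X_{li}-\frac{X_{ji}}{v_j}v_l\Big|\le\frac{\theta^{-3}|v_l|}{|v_j|^2\tau}$$

for every $l$, the case $l=j$ being trivial. This proves (D.3). Using $P_3$ gains one more factor of $|v_j|$ and proves (D.4). The omitted case $i=k$ is immediate, because $\kappa_k=0$. □

Call a point *typical* if it satisfies the conclusions of Lemma D.2.

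## E TYPICAL CURVES ARE LONG

**Lemma E.1.** *At a typical point, $\|X\|_\infty\le\theta^{-172}$, and $r\ge\theta^{-2}\delta$ for every $k\in I$.*

*Proof.* Fix $k$. We bound $V$ and $Q$ in terms of $\tau$, and then show that $\tau=\delta$.

*Bound on $V$.* Choose $j$ with $|v_j|=\|v\|_\infty$, and let $V'=\max_{p\ne p(j)}V_p$. If $V'>1$, two different players own leading coordinates of size at least $V'$. One of them is not $p(k)$, so (D.2) with $i=k$ gives

$$V'^2\le\theta^{-3}/\tau .$$

This also holds when $V'=1$.

We have $J_{il}=0$ whenever $p(i)=p(l)$. The identities $XJ=\mathrm{Id}$ and $Jv=e_k$ therefore give

$$v_j=\sum_{p(i)\ne p(j)}X_{ji}\sum_{p(l)=p(j)}J_{il}v_l=\sum_{p(i)\ne p(j)}X_{ji}\Big(\mathbf 1\{i=k\}-\sum_{p(l)\ne p(j)}J_{il}v_l\Big).$$

By (D.2), $V^2\lesssim|v_j|^2\lesssim\theta^{-3}V'/\tau$. Consequently,

$$V\le\theta^{-3}\tau^{-3/4}. \tag{E.1}$$

*Bound on $Q$.* Assume $N\ge3$, since otherwise $Q=0$. Fix $i$, and let $\lambda_i=V_qV_{q'}$ with $V_q\ge V_{q'}$. Directly from the definitions,

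$$\kappa_i\lambda_i\le\|X\|_\infty V_q^2. \tag{E.2}$$

When $V_q>1$, we claim also that

$$\kappa_i\lambda_i\le\theta^{-3}\tau^{-1}V_q^{-1/3}. \tag{E.3}$$

If $V_{q'}\le V_q^{2/3}$, this follows from (D.3) at a leading coordinate of $q$. Otherwise $V_{q'}>1$, and both players own leading coordinates. One of the two is not $p(k)$, so (D.4) gives $\kappa_i\le\theta^{-3}\tau^{-1}V_{q'}^{-3}$. Since $V_q/V_{q'}^2\le V_q^{-1/3}$, (E.3) follows again.

Multiply (E.2) by the sixth power of (E.3), and use (E.2) alone when $V_q=1$. This yields

$$Q\le\max\Big\{\|X\|_\infty,\ \big(\theta^{-18}\tau^{-6}\|X\|_\infty\big)^{1/7}\Big\}. \tag{E.4}$$

*Conclusion.* Suppose that

$$\|X\|_\infty\le\theta^{-3}\tau^{-3/4}. \tag{E.5}$$

Then (E.1) and (E.4) give $Q+V\le2\theta^{-3}\tau^{-27/28}$. Since $\tau\le\theta^{224}$,

$$r\ge\theta^6\tau^{27/28}\ge\theta^{-2}\tau .$$

As $\tau=\min(\delta,r)$, this forces $\tau=\delta$ and $r\ge\theta^{-2}\delta$.

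If column $k$ contains an entry of $X$ of largest modulus, (E.5) follows from (E.1). For this $k$ we obtain $\tau=\delta$, and hence

$$\|X\|_\infty\le\theta^{-3}\delta^{-3/4}\le\theta^{-172}.$$

Every other $k$ has $\tau\le\delta$, so (E.5) now holds for all $k$. □

## F FOLDS AND THE PROOF OF THEOREM 1

Call $(g,x)$ *$k$-persistent* if $x$ extends to a continuous family of regular equilibria as $g_k$ ranges over all of $[-\delta,\delta]$, with the other bonuses fixed. This notion does not depend on the bases.

**Lemma F.1.** *For each action $k$, the points that are not $k$-persistent are negligible.*

*Proof.* Order the actions with $k$ last. If $k\notin I$, then $k$ is unused or is played with probability one. Varying $g_k$ then changes only gaps, by at most $2\delta<\theta$. Such points are persistent whenever they are interior. It remains to treat typical points with $k\in I$.

*Reduction to critical points.* Fix $g_{\mathcal A\setminus k}$. Let $\Gamma$ be the set of profiles with $k\in I$ and positive gaps that solve the equations (A.1) for $i\ne k$, with independent gradients. It is a one-dimensional manifold, taken as a disjoint union over supports.

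A point of $\Gamma$ is an equilibrium exactly when $g_k$ equals $\psi:=g_{b(k)}-F_k$. It is then regular unless it is a critical point of $\psi$ on $\Gamma$.

Put $\Lambda=\delta/(2\theta)$. Call a critical point *rising* if it begins an embedded arc of $\Gamma$ that contains at most $d$ critical points and ends where $\psi$ is larger by at least $\Lambda$. Define *falling* in the same way, with $\psi$ smaller. For $E\subseteq\mathbb R$, let $\pi_+(E)$ be the number of rising points with $\psi\in E$, averaged over $g_{\mathcal A\setminus k}\in[-\delta,\delta]^{n-1}$. Define $\pi_-$ from the falling points.

By Lemmas C.1 and E.1, the curve through a typical point contains at most $d$ critical points, and $\psi$ changes by $2\Lambda$ in each direction along it. If, in both directions, $\psi$ leaves $[-\delta,\delta]$ before a critical point is met, the point is persistent. Otherwise a monotone arc joins it to a critical point with value in $[-\delta,\delta]$. That critical point is rising or falling, because $2\Lambda-2\delta\ge\Lambda$. Each critical point adjoins at most two monotone arcs. The mass of typical non-persistent points is therefore at most

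$$2\pi_+([-\delta,\delta])+2\pi_-([-\delta,\delta]).$$

By symmetry, it suffices to prove

$$\mathbb E\min\{1,\ \pi_+([-\delta,\delta])/Z_A\}\lesssim\theta. \tag{F.1}$$

*Rising points produce equilibria.* Let $M(s)$ be the average of $\nu_A$ over $g_{\mathcal A\setminus k}$ at $g_k=s$. We claim that

$$\pi_+((s-\Lambda,s))\le2d\,M(s). \tag{F.2}$$

Assign each rising point with value in $(s-\Lambda,s)$ to the first point of its arc where $\psi=s$. The arcs that arrive at a given point from the same side are nested, and each contains at most $d$ critical points. So at most $2d$ rising points are assigned to any one equilibrium. This proves (F.2).

*Telescoping.* Write $A=A^\circ+ye_k$, where the bonus $y$ is Gaussian with standard deviation at least $\rho/\sqrt D$ and is independent of $A^\circ$. Condition on $A^\circ$, and form $\pi_+$ and $M$ from $A^\circ$. The window for $A$ becomes $[y-\delta,y+\delta]$, and $Z_A$ is the average of $M$ over it. From (F.2) and $Z_A\ge1$,

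$$4d\,Z_A\ge1+\pi_+([y-\Lambda/2,\,y-\delta)).$$

Partition $\mathbb R$ into intervals $[y_0,y_0+\Lambda/2)$. For one such interval, put $W(y)=1+\pi_+([y_0,y))$. By (F.2) and (A.2), $W\le1+2d\nu_{\max}$ up to $y_0+\Lambda/2+2\delta$. For $y\ge y_0+\delta$ in the interval, the inequality $\min(1,u)\le2\log(1+u)$ gives

$$\min\Big\{1,\frac{\pi_+([y-\delta,y+\delta])}{Z_A}\Big\}\le8d\,\big[\log W(y+2\delta)-\log W(y-\delta)\big].$$

The integral of the left side over the whole interval is thus at most

$$\delta+24d\delta\log(1+2d\nu_{\max})\lesssim\delta .$$

The density of $y$ is unimodal and $\lesssim1$, so its suprema over the intervals sum to $\lesssim1/\Lambda$. The expectation in (F.1) is therefore $\lesssim\delta/\Lambda=2\theta$. □

*Proof of Theorem 1.* Regular equilibria continue uniquely. The number of $k$-persistent equilibria of $A+g$ therefore does not depend on $g_k\in[-\delta,\delta]$.

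Let $g,g'$ be independent and uniform on the box, independent of $A$. Changing one coordinate at a time gives

$$\mathbb E_g|\nu_A(g)-Z_A|\le\mathbb E_{g,g'}|\nu_A(g)-\nu_A(g')|\le2\sum_km_A\{\text{not $k$-persistent}\}.$$

Lemma F.1 now implies $\mathbb P(\nu_A(g)<Z_A/2)\lesssim\theta$.

Let $\chi(A)$ be the fraction of equilibria of $A$ that are not $\theta^{172}$-regular. Typical points are $\theta^{172}$-regular, by interior condition 1 and Lemma E.1. Hence

$$\mathbb E\,\chi(A+g)\le\mathbb P(\nu_A(g)<Z_A/2)+2\,\mathbb E\,\frac{m_A\{\text{not typical}\}}{Z_A}\lesssim\theta .$$

The laws of $A+g$ and $A$ are at total variation distance $\lesssim\delta$. Thus $\mathbb E\chi(A)\lesssim\theta$, and so $\mathbb E\chi(A)\le\varepsilon^2$. It follows that $\mathbb P(\chi(A)>\varepsilon)\le\varepsilon$. This proves the theorem with $C=172\,C_0$. □

## G PROOF OF THE INFERENCE THEOREM

**Lemma G.1.** *Let $x$ be $\gamma$-regular for $A$, and let $B=\max(1,\|A\|_\infty)$. Suppose $\|A'-A\|_\infty\le\eta\le\gamma^2/(2^{10}Bn^5)$. Then $A'$ has exactly one equilibrium within distance $R=\gamma/(64Bn^3)$ of $x$. That equilibrium lies within $8n^2\eta/\gamma\le R/2$ of $x$.*

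*Proof.* Within distance $2nR$ of $x$, the actions of $S$ have positive probability and the other actions have positive gaps in $A'$. Equilibria of $A'$ in this neighborhood are thus exactly the zeros of its equations $F^{A'}$ on the face of $S$.

On the cube $\|w-z\|_\infty\le R$, the map $w\mapsto w-J^{-1}F^{A'}(w)$ has Lipschitz constant at most

$$(n/\gamma)(8Bn^2R+4n\eta)\le1/2 .$$

It moves $z$ by at most $2n\eta/\gamma\le R/2$. It therefore has a unique fixed point in the cube, within $4n\eta/\gamma$ of $z$. The $\ell_1$ distance between profiles is at most $2n$ times this. □

*Proof of Theorem 2.* With probability at least $1-\alpha$, we have $\|\widehat A-A\|_\infty\le\eta$. Lemma G.1, applied from $\widehat A$ to $A$, then puts exactly one equilibrium in each reported ball. The same lemma with zero perturbation shows that any two centers are farther apart than either of their values of $R$. So the balls are disjoint, which proves (a).

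For (b), the game $\widehat A/2$ is itself smoothed, with parameter in $[\rho/2,1]$. Doubling payoffs preserves $\gamma$-regularity. Apply Theorem 1 with $\varepsilon/4$ to $A$ and to $\widehat A/2$, and put $\gamma=(\varepsilon\rho/(8D))^C$. With probability at least $1-\varepsilon$:

- in both $A$ and $\widehat A$, at least a $(1-\varepsilon/4)$-fraction of the equilibria are $\gamma$-regular;
- $\|\widehat A-A\|_\infty\le\eta\le2\sigma\sqrt{D\log(8D/\varepsilon)/T}$;
- $\|A\|_\infty\le1+\sqrt{2\log(8D/\varepsilon)}$.

For $C'$ large enough, Lemma G.1 then applies in both directions. Every $\gamma$-regular equilibrium of $\widehat A$ is reported, with radius at most $K\sigma/\sqrt T$. The $\gamma$-regular equilibria of $A$ inject into $\mathcal E_0(\widehat A)$, so $|\mathcal E_0(\widehat A)|\ge(1-\varepsilon/4)|\mathcal E_0(A)|$. The claimed count follows from $(1-\varepsilon/4)^2\ge1-\varepsilon$. □

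## H PROOF OF THE COMPLETENESS THEOREM

For part (a), apply Theorem 2 with $\varepsilon(2N)^{-n}$ in place of $\varepsilon$, and take $T\ge(1+\sigma^2)K^2/\varepsilon^2$. By (A.2), no equilibrium of either game is left unmatched. The radii are at most $\varepsilon$.

We turn to part (b). Let $h=\ell/2$, and let $u_S$ be the uniform distribution on a nonempty set $S\subseteq[\ell]$.

**A separated family.** Put $q=\lfloor\ell/(4\log_2\ell)\rfloor$, and draw $w_1,\dots,w_q$ independently and uniformly from $[\ell]^\ell$. A fixed nonzero vector is orthogonal to all of them with probability at most $\ell^{-q}\le\ell\,2^{-\ell/4}$. At most $2^{\ell/5}$ vectors in $\{0,\pm1\}^\ell$ have between $1$ and $\ell/40$ nonzero entries. We may therefore fix the $w_s$ so that none of these vectors is orthogonal to all of them. Put $w_0=e_1$.

Group the $h$-element sets containing $1$ by the values $(\langle w_s,\mathbf 1_S\rangle)_{s=0}^q$. There are at most $\ell^{2q}\le2^{\ell/2}$ groups. Some group $\mathcal C$, with values $(\beta_s)$, thus has $|\mathcal C|\ge2^{\ell/3}$. Its distinct members satisfy $|S\triangle S'|>\ell/40$.

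A nonempty set $S$ belongs to $\mathcal C$ exactly when $\langle w_s,u_S\rangle=\beta_s/h$ for all $s$, since the equation for $s=0$ forces $1\in S$ and $|S|=h$. If one of these equations fails, it fails by at least $\ell^{-2}$.

**The game.** Both players have $\ell$ *ordinary* actions. On ordinary pairs, both receive $a=\ell^{-4}$ if their actions match, and $0$ otherwise. The row player has further actions, against which the column player receives $0$:

- two *check* rows for each $s$, paying the row player $\pm(w_{s,t}-\beta_s/h)/\ell$ against column $t$;
- one *trigger* row, paying the row player $a/h$ against every column.

Consider any perturbation of this game by at most $\eta=\ell^{-11}$ per entry, all of whose equilibria are regular.

For an ordinary support pair $S\times S$, each player's indifference equations can be written as $y=u_S-a^{-1}\Pi Ey$. Here $E$ is the relevant block of the perturbation, and $\Pi$ subtracts the mean over $S$. This is a contraction in $\ell_1$. The equations therefore have a unique solution $(x^S,y^S)$, with each strategy within $2\ell\eta/a=2\ell^{-6}$ of $u_S$. Both payoffs are within $\eta$ of $a/|S|$.

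If $S\in\mathcal C$, check rows and unused ordinary actions earn at most $2\ell^{-6}+\eta<a/h-\eta$. So $(x^S,y^S)$ is an equilibrium exactly when the gap $\Delta_S$ of the trigger row is nonnegative.

Conversely, consider an equilibrium in which the ordinary rows have total probability at least $1/2$. The column player can earn at least $a/(2\ell)-\eta>\eta$, so every column used matches an ordinary row used. Invertibility of $J$ forces the two supports to have equal size. The equilibrium is therefore some $(x^S,y^S)$. If $S\notin\mathcal C$, a check row earns at least $\ell^{-3}-2\ell^{-6}-\eta>a+\eta$, which is impossible.

Thus, if $S\in\mathcal C$ and $(x^S,y^S)$ is not an equilibrium, its distance from the equilibrium set is at least

$$\min\{1,\ 1/10-8\ell^{-6}\}\ge1/12. \tag{H.1}$$

**An exponentially small gap.** Let $G_0$ be the row player's ordinary block of $G$, and let $\xi$ be that player's trigger row of $G$. With probability $1-o(1)$, we have $\|G\|_\infty\le\ell-1$ and $\|G_0\|_{\rm op}\le3\sqrt\ell$. Condition on all entries except $\xi$, assuming that they satisfy these bounds. Averaging the row indifference equations gives

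$$\zeta_S:=\frac{\Delta_S}{\rho\|y^S\|_2}=\frac{u_S^\top G_0y^S-\langle\xi,y^S\rangle}{\|y^S\|_2}\qquad(S\in\mathcal C).$$

These variables are jointly Gaussian, with variance one and means in $[-5,5]$. Their pairwise correlations are nonnegative and equal $|S\cap S'|/h+o(1)\le49/50$.

Let $Y$ count the sets with $0<\zeta_S<1/|\mathcal C|$. Bounds on the one- and two-dimensional Gaussian densities give $\mathbb EY\ge c_1$ and $\mathbb EY^2\le C_1$, with absolute positive constants. Hence $\mathbb P(Y\ge1)\ge c_1^2/C_1$.

Let $A'$ be $A$ with a bonus $\omega=\rho/|\mathcal C|$ on the trigger row. Almost surely, both games have only regular equilibria. If $Y\ge1$ and $\|G\|_\infty\le\ell-1$, some $(x^S,y^S)$ is an equilibrium of $A$ but not of $A'$. By (H.1), there is an absolute $c_2>0$ such that

$$\mathbb P\big(d_{\rm H}(\mathcal E_0(A),\mathcal E_0(A'))\ge1/12\big)\ge c_2. \tag{H.2}$$

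**Testing.** We finish with the adaptive two-point argument, as in Proposition 1 of Anonymous (2026). For fixed $A$, the chain rule bounds the relative entropy between the transcripts under $A$ and $A'$ by $T\omega^2/(2\sigma^2)\le1/2$. Their total variation distance is therefore at most $1/2$.

On the event in (H.2), no output is closer than $1/24$ to both equilibrium sets. The two error probabilities then sum to at least $1/2$. Finally, the laws of $A'$ and $A$ are at total variation distance at most $\sqrt\ell/|\mathcal C|=o(1)$. Averaging over $A$ shows that the error probability is at least $c_2/4-o(1)$. □
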